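\documentclass[11pt]{article}
\usepackage[margin=30mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem*{original}{Original statement}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\sd}{\operatorname{sd}}

\title{A Short Proof of a Corrected Gaussian Coverage Theorem\\ for Cross-World Prediction Intervals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Prediction bounds for two potential outcomes can be merged into a bound for the individual treatment effect once their conditional correlation $\rho$ is specified. The main finite-sample theorem of Bodik, Huang and Yu (2025) asserts that, for Gaussian outcomes and under two side conditions, the merged bound keeps the marginal coverage of its inputs. That theorem cannot be proved at full strength: we give a counterexample for every $\rho\neq0$. We prove a corrected theorem by one application of the Cauchy--Schwarz inequality and the concavity of the normal distribution function on $[0,\infty)$. It contains the original statement at $\rho=0$. For constant variances and $\rho>-1$, it also recovers the original statement on exactly the range where that statement is true, namely where $\rho$ is at most the ratio of the smaller standard deviation to the larger. The companion optimality theorem is proved in full.
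\end{abstract}

\section{Introduction}

An individual treatment effect (ITE) is the difference $Y(1)-Y(0)$ of two outcomes, only one of which is ever seen. Data can calibrate a prediction bound for each outcome, but they do not reveal how the two vary together. \citet{BHY}, henceforth BHY, supply the missing information through one parameter.

\begin{definition}[Cross-world correlation; BHY]
Given covariates $X$, the cross-world correlation is $\rho=\operatorname{cor}\big(Y(0),Y(1)\mid X=x\big)$. As in their coverage theorem, it is taken to be the same for all $x$.
\end{definition}

From $\rho$ and the bounds for the two arms, BHY build the $CW(\rho)$ intervals. Their Theorem~1 shows that these are optimal when the outcomes are Gaussian and the inputs are exact. Their main guarantee, Theorem~2 (``Gaussian case''), allows inexact inputs and concludes that the upper endpoint $U$ satisfies
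\begin{equation}\label{goal}
\PP\big(Y(1)-Y(0)\le U(X)\big)\ge1-\alpha,
\end{equation}
with $\alpha=0.1$.\footnote{Theorem numbers refer to the version of BHY that contains the statement reproduced in Section~\ref{sec:original}. A later revision has a different result at the same place, a conditional coverage bound with explicit error terms. Our counterexamples are not directed at that result.}
Our aim was a simpler proof of this guarantee. \textbf{We do not prove it as stated, because as stated it is false.} For example, let $Y(0)\sim N(0,1)$ and $Y(1)=2Y(0)$, with known means. The bounds $Y(0)\ge-3$ and $Y(1)\le3$ each hold with probability above $0.93$, and every hypothesis of the theorem is met. Yet the construction gives $U=0$, which covers the ITE with probability $1/2$.

\textbf{Our contributions} are the following.
\begin{itemize}
\item We prove a corrected theorem for all $\rho\in[-1,1]$ (Theorem~\ref{thm:main}). The proof is a sign check followed by one chain of inequalities, and it needs no auxiliary lemma.
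\item We deduce the original conclusion in each of the cases $\rho=0$, equal conditional coverages, constant variance ratio and conditionally valid inputs, the last two under an explicit restriction on $\rho$ (Corollary~\ref{cor}).
\item We show that the original statement fails for every $\rho\ne0$, and that the added hypotheses cannot be dropped (Theorem~\ref{thm:sharp}).
\end{itemize}

\textbf{Outline.} Section~\ref{sec:setting} fixes notation and reviews earlier work. Section~\ref{sec:intervals} recalls the intervals, Section~\ref{sec:theory} states the guarantees, and Section~\ref{sec:numerical} evaluates them on an example. The proofs are in Appendix~\ref{app}.

\section{The Cross-World Setting}\label{sec:setting}

\subsection{Notation and preliminaries}

For $t\in\{0,1\}$, let $\mu_t(x)$ and $\sigma_t(x)\in(0,\infty)$ be the mean and standard deviation of $Y(t)$ given $X=x$, and put $\tau=\mu_1-\mu_0$. We usually omit the argument $x$. Relations between functions are meant for all $x$, and $\sd$ and $\Cov$ are conditional on $X=x$. The standard normal distribution function is $\Phi$. Define
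\[
\xi_0=\mu_0(X)-Y(0),\qquad \xi_1=Y(1)-\mu_1(X),\qquad S=\xi_0+\xi_1=Y(1)-Y(0)-\tau(X),
\]
and $D_\rho(a,b)=\sqrt{a^2+b^2-2\rho ab}$. Since $\xi_0$ and $\xi_1$ have conditional correlation $-\rho$,
\begin{equation}\label{norm}
\sd(a\xi_0+b\xi_1)=D_\rho(a\sigma_0,b\sigma_1)\qquad(a,b\in\mathbb R).
\end{equation}
In particular, $\sigma:=\sd(S)=D_\rho(\sigma_0,\sigma_1)$. The shares of the two arms in the variance of the ITE are
\begin{equation}\label{lambda}
\lambda:=\frac{\Cov(\xi_0,S)}{\sigma^2}=\frac{\sigma_0(\sigma_0-\rho\sigma_1)}{\sigma^2},
\qquad
1-\lambda=\frac{\Cov(\xi_1,S)}{\sigma^2}=\frac{\sigma_1(\sigma_1-\rho\sigma_0)}{\sigma^2}.
\end{equation}
If $\sigma=0$, which means $\rho=1$ and $\sigma_0=\sigma_1$, we set $\lambda=1/2$. Thus
\begin{equation}\label{range}
0\le\lambda\le1\quad\Longleftrightarrow\quad \rho\le\rho^*:=\min\{\sigma_0/\sigma_1,\ \sigma_1/\sigma_0\}.
\end{equation}

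\subsection{Connection with existing literature}

\citet{LC} combine intervals for the two arms by a union bound, which adds their error probabilities. \citet{TZY} show that, under ignorability and overlap alone, distribution-free prediction sets for the ITE have infinite expected length.

The closest precursor of our proof is Lemma~1 of \citet{KRPL}. For Gaussian errors with equal variances and nonnegative correlation, they bound the coverage of a related ITE interval from below by the plain average of the coverages in the two arms. They use the concavity of $\Phi$ on $[0,\infty)$, and our last step is the same as theirs.

The other ingredients are also familiar. The shares \eqref{lambda} are the covariance, or Euler, allocation of risk theory \citep[Section~3.1]{Tasche}. In that language, our Cauchy--Schwarz step says that a contribution to risk never exceeds the stand-alone risk \citep{Kalkbrener}. Combining interval widths through $D_0$ is standard for confidence intervals \citep{Newcombe,ZD}. The plan of proving a bound at each $x$ and then integrating is that of BHY, as is the bias condition below. What we add is the use of $\lambda$ as the weight in this bound, the observation that the bias condition supplies the signs needed for concavity, and the counterexamples. We know of no earlier source for these, and of no other proof of the Gaussian theorem.

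\section{Prediction Intervals for the ITE}\label{sec:intervals}

Suppose that arm $t$ comes with an interval $[\hat\mu_t-l_t,\ \hat\mu_t+u_t]$, where $l_t,u_t\ge0$ as in BHY, and let $\hat\tau=\hat\mu_1-\hat\mu_0$. These functions are treated as fixed. If they are fitted on an independent sample, one may include that sample in $X$.

\begin{definition}[$CW(\tilde\rho)$ intervals; BHY]
For a working correlation $\tilde\rho\in[-1,1]$, the $CW(\tilde\rho)$ interval is $[L,U]$, where
\[
L=\hat\tau-D_{\tilde\rho}(l_1,u_0),\qquad U=\hat\tau+D_{\tilde\rho}(l_0,u_1).
\]
\end{definition}

With exact inputs the construction cannot be improved.

\begin{theorem}[Optimality with exact inputs; Theorem~1 of BHY]\label{thm:oracle}
Fix $x$ and $\alpha\in(0,1)$. Suppose that $(Y(0),Y(1))$ is Gaussian given $X=x$, that $\hat\mu_t(x)=\mu_t(x)$, and that the interval for each arm leaves conditional probability $\alpha/2$ in each tail. Then $CW(\rho)$ has the least Lebesgue measure among Borel sets that contain the ITE with conditional probability at least $1-\alpha$. Its coverage is exactly $1-\alpha$, unless $\sigma(x)=0$, when it is a single point of coverage one.
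\end{theorem}

\section{Theoretical guarantees}\label{sec:theory}

\subsection{The original statement}\label{sec:original}

Write $e_0=\hat\mu_0-\mu_0$ and $e_1=\mu_1-\hat\mu_1$, so that $\tau-\hat\tau=e_0+e_1$. Measured from the true means, the widths are $q_0=l_0-e_0$ and $q_1=u_1-e_1$. The conditional coverages in the two arms are
\begin{align*}
\phi_0&:=\PP\big(Y(0)\ge\hat\mu_0-l_0\mid X=x\big)=\PP(\xi_0\le q_0\mid X=x),\\
\phi_1&:=\PP\big(Y(1)\le\hat\mu_1+u_1\mid X=x\big)=\PP(\xi_1\le q_1\mid X=x),
\end{align*}
and that of the ITE is
\[
p:=\PP\big(Y(1)-Y(0)\le U\mid X=x\big)=\PP(S\le U-\tau\mid X=x).
\]
The goal \eqref{goal} reads $\E[p]\ge1-\alpha$. Four conditions are involved.
\begin{itemize}
\item \textbf{Marginal validity (M):} $\E[\phi_0]\ge1-\alpha$ and $\E[\phi_1]\ge1-\alpha$.
\item \textbf{Gaussianity (G):} $(Y(0),Y(1))$ is jointly Gaussian given $X=x$, for all $x$.
\item \textbf{Bias condition (B):} $e_0+e_1\le D_{\tilde\rho}(l_0,u_1)-D_\rho(q_0,q_1)$, or equivalently
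\[
U-\tau\ge D_\rho(q_0,q_1).
\]
This is automatic when $e_0=e_1=0$ and $\tilde\rho\le\rho$.
\item \textbf{Coverage--variance relation (CV$_v$)}, for a weight function $v$:
\[
\E[v\phi_0+(1-v)\phi_1]\ge1-\alpha.
\]
\end{itemize}

\begin{original}[Theorem~2 of BHY]
Let $\alpha=0.1$, $-1\le\tilde\rho\le\rho\le1$ and $w=(1-\rho^2)\sigma_0^2/\sigma^2$. Then \textup{(M)}, \textup{(G)}, \textup{(B)} and \textup{(CV$_w$)} imply \eqref{goal}.
\end{original}

Here $w\in[0,1]$, since $\sigma^2=(1-\rho^2)\sigma_0^2+(\sigma_1-\rho\sigma_0)^2$. We set $w=1/2$ if $\sigma=0$.

\subsection{The corrected theorem}

\begin{theorem}[Gaussian case, corrected]\label{thm:main}
Let $\rho,\tilde\rho\in[-1,1]$ and assume \textup{(G)} and \textup{(B)}. If $\rho=-1$, assume also that $\phi_0,\phi_1\ge1/2$. Let $v$ be a measurable function with values in $[0,1]$ such that
\begin{equation}\label{align}
(\lambda-v)(\phi_0-\phi_1)\ge0.
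\end{equation}
Then, at every $x$,
\begin{equation}\label{pointwise}
p\ge v\phi_0+(1-v)\phi_1.
\end{equation}
Consequently, \textup{(CV$_v$)} implies \eqref{goal}, for every $\alpha\in(0,1)$.
\end{theorem}

Condition \eqref{align} forbids giving the better-covered arm more weight than its share of the variance. It holds trivially for $v=\lambda$, which is an admissible weight whenever $\rho\le\rho^*$. Taking $v=w$ shows what must be added to the original hypotheses.

\begin{corollary}[Cases in which the original conclusion holds]\label{cor}
Assume \textup{(M)}, \textup{(G)} and \textup{(B)}, and also $\phi_0,\phi_1\ge1/2$ if $\rho=-1$. Then \eqref{goal} holds in each of the following cases.
\begin{enumerate}
\item \textbf{Original weight:} \textup{(CV$_w$)} holds and $\rho(\sigma_1-\rho\sigma_0)(\phi_0-\phi_1)\le0$. At $\rho=0$ this is the original statement, with nothing added.
\item \textbf{Equal coverages:} $\phi_0=\phi_1$.
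\item \textbf{Corrected weight:} $\rho\le\rho^*$ and \textup{(CV$_\lambda$)} holds. The latter is automatic if $\sigma_0/\sigma_1$ is constant, or if $\phi_0,\phi_1\ge1-\alpha$.
\end{enumerate}
\end{corollary}

The restriction $\rho\le\rho^*$ is vacuous when $\rho\le0$, and also when $\sigma_0=\sigma_1$.

\paragraph{Comparison with the original argument.}
BHY aim at \eqref{pointwise} with $v=w$. They show by differentiation that $(\Phi^{-1})^2$ is convex, which settles $\rho=0$. They then regress one outcome on the other to return to that case, with a separate computation for each sign of the correlation. Along the way they assume an ordering of $\phi_0$ and $\phi_1$. This loses generality, because exchanging the arms does not in general turn $w$ into $1-w$. Our proof reads $D_\rho(q_0,q_1)$ as a standard deviation and bounds it below by a linear function of $(q_0,q_1)$. The convexity computation, the regression and the three cases are then unnecessary.

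\subsection{Why a correction is necessary}

\begin{theorem}[Counterexamples and sharpness]\label{thm:sharp}
Let $\alpha=0.1$ and $\tilde\rho=\rho$. In each of parts \textup{1--3}, there is a model with the listed properties that satisfies \textup{(M)}, \textup{(G)}, \textup{(B)} and \textup{(CV$_w$)} but violates \eqref{goal}.
\begin{enumerate}
\item \textbf{Positive correlation:} $\sigma_0,\sigma_1,\rho$ are any constants with $\rho>\rho^*$. The means are exact and $\phi_0,\phi_1\ge0.9$, so \textup{(CV$_v$)} holds for every weight $v$ with values in $[0,1]$.
\item \textbf{Negative correlation:} $\rho$ is any number in $[-1,0)$. The means are exact and $\phi_0,\phi_1\ge0.85$.
\item \textbf{The endpoint:} $\rho=-1$, the variances are constant, and \textup{(CV$_\lambda$)} holds.
\end{enumerate}
Moreover, fix $\sigma_0,\sigma_1,\rho$ with $\sigma>0$, and assume \textup{(G)} and exact means. If a number $v$ satisfies \eqref{pointwise} for all widths $l_0,u_1\ge0$, then $v=\lambda$.
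\end{theorem}

Every $\rho>0$ exceeds $\rho^*$ for suitable variances. Together with Corollary~\ref{cor}, the theorem therefore has two exact consequences.
\begin{itemize}
\item For a given $\rho$, the original statement is true if and only if $\rho=0$.
\item For given constant variances and a given $\rho>-1$, it is true if and only if $\rho\le\rho^*$.
\end{itemize}
Part~3 shows that the extra hypothesis at $\rho=-1$ cannot be removed. The final assertion shows that no weight other than $\lambda$ can give \eqref{pointwise} if it depends only on the covariance matrix.

\section{Numerical illustration}\label{sec:numerical}

Take Gaussian outcomes without covariates, with exact means, $\sigma_0=1$, $\sigma_1=2$, $l_0=u_1=3$ and $\tilde\rho=\rho$. Then $\phi_0=\Phi(3)\approx0.999$ and $\phi_1=\Phi(1.5)\approx0.933$, so the original hypotheses hold for every $\rho$. The true coverage is
\[
p=\Phi\Big(\sqrt{18(1-\rho)/(5-4\rho)}\Big).
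\]
Table~\ref{tab} compares it with the two weighted averages. The failure at large $\rho$ comes from over-covering the less noisy arm: $D_\rho(l_0,u_1)$ decreases in $l_0$ while $l_0<\rho u_1$, so a wider input can give a narrower output. By Corollary~\ref{cor}, no failure occurs when the two arms have equal conditional coverage.

\begin{table}[ht]
\centering
\begin{tabular}{lccccc}
\toprule
$\rho$ & $-1$ & $0$ & $1/2$ & $7/8$ & $1$\\
\midrule
True coverage $p$ & 0.977 & 0.971 & 0.958 & \textbf{0.890} & \textbf{0.500}\\
$w\phi_0+(1-w)\phi_1$ & 0.933 & 0.946 & 0.950 & 0.943 & 0.933\\
$\lambda\phi_0+(1-\lambda)\phi_1$, for $\rho\le\rho^*$ & 0.955 & 0.946 & 0.933 & -- & --\\
\bottomrule
\end{tabular}
\caption{Closed-form values, rounded. Here $\rho^*=1/2$. Bold entries are below the nominal level $0.9$.}
\label{tab}
\end{table}

\section{Conclusion and Future Research}

The Gaussian guarantee for $CW(\rho)$ bounds follows from Cauchy--Schwarz and concavity, once each arm is weighted by its share of the ITE variance and both shares are nonnegative. If one share is negative, even conditionally valid inputs can lead to under-coverage. In that regime \eqref{align} asks that the noisier arm be covered at least as well as the other. It would be useful to have a calibration method that enforces this ordering from data.

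\appendix
\section{Proofs}\label{app}

\subsection{Optimality with exact inputs}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
Let $c=\Phi^{-1}(1-\alpha/2)$. As BHY observe, the hypotheses force $l_t=u_t=c\sigma_t$, so the interval is $I=[\tau-c\sigma,\tau+c\sigma]$, while the ITE has conditional law $P=N(\tau,\sigma^2)$. This gives the coverage and settles the case $\sigma=0$. For $\sigma>0$ we use the usual Neyman--Pearson argument. The density $f$ of $P$ satisfies $I=\{f\ge k\}$ for some $k>0$. For any Borel set $A$ with $P(A)\ge P(I)$,
\[
k\,|A\setminus I|\ \ge\ P(A\setminus I)\ \ge\ P(I\setminus A)\ \ge\ k\,|I\setminus A|,
\]
where $|\cdot|$ is Lebesgue measure. Hence $|A|\ge|I|$.
\end{proof}

\subsection{The corrected Gaussian theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Condition on $X=x$ and put $z_t=q_t/\sigma_t$, so that $\phi_t=\Phi(z_t)$. If $\sigma=0$, then $S=0\le U-\tau$ by (B), and $p=1$. Assume $\sigma>0$.

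\textbf{Step 1: $z_0,z_1\ge0$.} For $\rho=-1$ this is assumed. Otherwise, (B) and $l_0,u_1\ge0$ give
\[
D_\rho(q_0,q_1)\le D_{\tilde\rho}(l_0,u_1)-e_0-e_1\le l_0+u_1-e_0-e_1=q_0+q_1.
\]
Squaring yields $(1+\rho)q_0q_1\ge0$. Thus $q_0$ and $q_1$ have nonnegative sum and product, so both are nonnegative.

\textbf{Step 2: the coverage bound.} By (B), \eqref{norm}, Cauchy--Schwarz and \eqref{lambda},
\[
\frac{U-\tau}{\sigma}\ \ge\ \frac{\sd(z_0\xi_0+z_1\xi_1)}{\sigma}\ \ge\ \frac{\Cov(z_0\xi_0+z_1\xi_1,\,S)}{\sigma^2}\ =\ \lambda z_0+(1-\lambda)z_1.
\]
Since $\Phi$ is strictly increasing, \eqref{align} gives $(\lambda-v)(z_0-z_1)\ge0$, so the right side is at least $vz_0+(1-v)z_1$. Finally, $\Phi$ is concave on $[0,\infty)$, because its density decreases there. Therefore
\[
p=\Phi\Big(\frac{U-\tau}{\sigma}\Big)\ \ge\ \Phi\big(vz_0+(1-v)z_1\big)\ \ge\ v\phi_0+(1-v)\phi_1.
\]
Taking expectations over $X$ gives the last assertion.
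\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
In case~1 take $v=w$. Condition \eqref{align} holds because $\lambda-w=-\rho\sigma_0(\sigma_1-\rho\sigma_0)/\sigma^2$ when $\sigma>0$, and $\lambda=w$ when $\sigma=0$. In case~2 take $v=1/2$ and use (M). In case~3 take $v=\lambda$, which lies in $[0,1]$ by \eqref{range}. If $\sigma_0/\sigma_1$ is constant, then so is $\lambda$, and (M) gives (CV$_\lambda$). If $\phi_0,\phi_1\ge1-\alpha$, then every convex combination of them is at least $1-\alpha$.
\end{proof}

\subsection{Counterexamples and sharpness}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
All models below are conditionally Gaussian with $\mu_0=\mu_1=0$, and $c=\Phi^{-1}(0.9)$. When the means are exact, (B) holds with equality and
\begin{equation}\label{exact}
p=\Phi\big(D_\rho(l_0,u_1)/D_\rho(\sigma_0,\sigma_1)\big).
\end{equation}

\textbf{Part 1.} The claim covers all weights, so it is symmetric in the arms and we may assume $\sigma_0<\rho\sigma_1$. Take no covariates, exact means, $u_1=c\sigma_1$ and $l_0=\rho c\sigma_1$. Then $\phi_1=0.9$ and $\phi_0=\Phi(c\rho\sigma_1/\sigma_0)>0.9$. However,
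\[
D_\rho(l_0,u_1)^2=c^2(1-\rho^2)\sigma_1^2<c^2\big[(1-\rho^2)\sigma_1^2+(\sigma_0-\rho\sigma_1)^2\big]=c^2\sigma^2,
\]
so $p<0.9$ by \eqref{exact}.

\textbf{Part 2.} Put $\varepsilon=0.05\rho^2$ and let $s>0$. Let $X$ be uniform on two points $a,b$. Take exact means and the widths $l_0=\sigma_0\Phi^{-1}(\phi_0)$, $u_1=\sigma_1\Phi^{-1}(\phi_1)$, where
\[
\begin{array}{c|cccc}
x&\sigma_0&\sigma_1&\phi_0&\phi_1\\\hline
a&1&s&0.9-\varepsilon&0.95\\
b&s&1&0.95&0.9
\end{array}
\]
Condition (M) holds since $\varepsilon\le0.05$. Because $\rho<0$, we have $\sigma\ge\sigma_0$, and so $1-w\ge\rho^2$. Hence, at $a$,
\[
w\phi_0+(1-w)\phi_1=0.9-w\varepsilon+0.05(1-w)\ge0.9-\varepsilon+0.05\rho^2=0.9.
\]
At $b$ both coverages are at least $0.9$, so (CV$_w$) holds. As $s\downarrow0$, \eqref{exact} gives $p(a)\to0.9-\varepsilon$ and $p(b)\to0.9$. Thus $\E[p]<0.9$ for all sufficiently small $s$.

\textbf{Part 3.} Let $\sigma_0=s$, $\sigma_1=1$, $u_1=c$ and $e_1=0$ everywhere. Let $\PP(X=a)=0.05$ and $\PP(X=b)=0.95$, with $(l_0,e_0)=(0,c)$ at $a$ and $(l_0,e_0)=(2s,0)$ at $b$. Then $U-\tau=q_0+q_1$ equals $0$ at $a$ and $c+2s$ at $b$. Since $D_{-1}(q_0,q_1)=|q_0+q_1|$, condition (B) holds. Also $\phi_1=0.9$ and $\E[\phi_0]\ge0.95\,\Phi(2)>0.92$, which gives (M). Both $w$ and $\lambda$ are constants in $[0,1]$, so (CV$_w$) and (CV$_\lambda$) follow. But
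\[
\E[p]=0.05\cdot\frac12+0.95\,\Phi\Big(\frac{c+2s}{1+s}\Big)\longrightarrow0.88\qquad\text{as }s\downarrow0.
\]

\textbf{Uniqueness of the weight.} Take $u_1=c\sigma_1$ and $l_0=z\sigma_0$ with $z>0$. By \eqref{exact}, inequality \eqref{pointwise} says that
\[
g(z):=\Phi\big(D_\rho(z\sigma_0,c\sigma_1)/\sigma\big)-v\Phi(z)-(1-v)\Phi(c)\ge0.
\]
Since $g(c)=0$, the point $c$ is an interior minimum. Differentiating and using \eqref{lambda} gives $0=g'(c)=(\lambda-v)\Phi'(c)$, so $v=\lambda$.
\end{proof}

\end{document}
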